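# Sharp Bounds on the Cost of Identical Quantizers in Parallel Distributed Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider $n$ sensors that quantize i.i.d. observations to $m$ levels for a binary Bayes test. Chen and Papamarcou proved that the ratio of the optimal error probability to the best one attainable with identical quantizers stays away from zero as $n\to\infty$, and asked for an explicit bound. We show that, for equal priors, the ratio is at least $ce^{-\Delta/4}$ for every $n$ and $m$. Here $c$ is an absolute constant, and $\Delta$ is the length of an interval outside which the log-likelihood ratio has small tails. Only mutual absolute continuity is assumed, and the bound is optimal up to the value of $c$. If the log-likelihood ratio is confined to an interval of length $\Delta$, we also give a bound that is uniform in the priors, and show that the worst-case lower limit of the ratio is exactly $\operatorname{sech}(\Delta/(4(m-1)))$. For one-bit messages, the worst-case ratio over all models is exactly $1/\binom{n}{\lfloor n/2\rfloor}$.

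**Index Terms**—Distributed detection, quantization, Bayes error, nonasymptotic bounds, concentration functions.

## I. INTRODUCTION

In a parallel detection system, each of $n$ sensors reduces its observation to one of $m$ messages, and a fusion center uses the messages to choose between $H_0:P$ and $H_1:Q$. When the observations are i.i.d., it is convenient to give every sensor the same quantizer, although this need not be optimal [2]. Let $\gamma_n^*$ be the least Bayes error probability over all systems, and $\gamma_n^\circ$ the least over systems with identical quantizers. The cost of the restriction is measured by

$$R_n=\gamma_n^*/\gamma_n^\circ\le1 .$$

Tsitsiklis [2] showed, under a moment condition, that $n^{-1}\log R_n\to0$. Chen and Papamarcou [1, Theorem 5] strengthened this to $\liminf R_n>0$ for mutually absolutely continuous $P$ and $Q$, and later studied Neyman–Pearson testing [3]. Their theorem gives no value for the lower limit and no estimate at a given $n$. They left an explicit bound as an open problem [1, Sec. VI].

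Among later contributions, Sanjari *et al.* [4] treat the optimality of identical encoders under the error exponent criterion. Gül [5] studies the largest loss caused by identical decisions, through a finite-dimensional optimization over piecewise linear operating characteristics. Kontorovich [6] compares heterogeneous and homogeneous products in total variation, which does not control ratios of small error probabilities. Zhou and Li [7] estimate the Bayes error of a given product experiment up to constants. Their constants depend on a third-moment ratio, and their lower bound requires a large tilted variance. We are not aware of an earlier sharp bound on $R_n$.

Our main result, Theorem 1, bounds $R_n$ explicitly for every $n$ and $m$, under the hypotheses of [1]. The model enters only through a factor $e^{-\Delta/4}$, which cannot be improved. Theorem 2 removes the dependence on the priors for bounded log-likelihood ratios. Theorem 3 finds the best possible constant in the theorem of [1] for such models. Theorem 4 finds the exact worst case for one-bit messages when nothing is known about the model.

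The proof in [1] rests on a normal approximation. For finite $n$ we replace it by a symmetrization inequality, applied after tilting the messages so that the fusion threshold becomes a median.

Section II fixes the model, and Section III develops the tools. Theorems 1 and 2 are proved in Section IV, Theorem 3 in Section V, and Theorem 4 in Section VI. Appendix A proves two lemmas, and Appendix B constructs the extremal examples.

## II. GENERAL BACKGROUND

### A. Observational Model

The observations are i.i.d. with law $P$ under $H_0$ and $Q$ under $H_1$. The priors are $\pi_0,\pi_1>0$, and $\eta=\log(\pi_1/\pi_0)$. Throughout, $m\ge2$, $\bar s=1-s$, and $\wedge,\vee$ denote minimum and maximum.

**Assumption 1:** $P$ and $Q$ are distinct and mutually absolutely continuous.

We write $X=\log(dP/dQ)$.

### B. Quantizers and the Chernoff Exponent

As in the Bayes analysis of [1], quantizers are deterministic measurable maps into $\{1,\dots,m\}$. Each produces a pair $(p,q)$ of output distributions. Let $\mathcal K$ be the closure of the set of these pairs. It is compact, and by Assumption 1 the two members of any $\tau=(p,q)\in\mathcal K$ have the same support.

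The Bayes error of the system $\tau_i=(p_i,q_i)$, $1\le i\le n$, is

$$\gamma=\sum_{u_1,\dots,u_n}\Big(\pi_0\prod_ip_i(u_i)\Big)\wedge\Big(\pi_1\prod_iq_i(u_i)\Big).\tag{2.1}$$

This is continuous, so the infima $\gamma_n^*$ and $\gamma_n^\circ$ are minima over $\mathcal K$. We call every element of $\mathcal K$ a quantizer. Allowing randomization leaves $\gamma_n^*$ unchanged and cannot increase $\gamma_n^\circ$, so our lower bounds on $R_n$ cover that case too.

On the support of $\tau$, put $X_\tau=\log(p/q)$ and $\Phi_\tau(s)=\sum_up(u)^sq(u)^{\bar s}$. The function $\Phi$ is positive and continuous on $\mathcal K\times[0,1]$, and equals one at $s=0,1$. Define

$$\rho=\rho_m=-\log\min_{\tau,s}\Phi_\tau(s)>0,\qquad \kappa=1-e^{-\rho},\qquad \theta=e^\rho-1 .$$

A quantizer attaining this minimum for some $s$ is *Chernoff-optimal*.

### C. Width and Range

For $a,b\ge0$, consider the condition that for all measurable $A$,

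$$P(A)\le e^bQ(A)+\delta,\qquad Q(A)\le e^aP(A)+\delta .\tag{2.2}$$

This notion of closeness is familiar from differential privacy [8]. Put $\Delta=a+b$. The model has *width* $\Delta$ if (2.2) holds with $\delta=\kappa/25$. It has *range* $\Delta$ if (2.2) holds with $\delta=0$, that is, if $-a\le X\le b$ a.s. In that case every $X_\tau$ also lies in $[-a,b]$. Neither definition requires $\Delta$ to be minimal.

Every model has a finite width that is valid for all $m$. Indeed, let $v$ be the total variation distance between $P$ and $Q$. The indicator of $\{X>0\}$ has $\Phi(1/2)\le\sqrt{1-v^2}$, so $\kappa\ge v^2/2$. It therefore suffices to choose $a,b$ with

$$P\{X>b\}\le v^2/50,\qquad Q\{X<-a\}\le v^2/50 .$$

## III. BAYES TESTING: PRELIMINARIES

### A. Tilted Distributions

We use the classical change of measure [9], [10]. Fix a system and $s\in(0,1)$. Let $\Pr$ and $E$ refer to independent messages $U_i$ with distributions $p_i^sq_i^{\bar s}/\Phi_{\tau_i}(s)$. Set

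$$Z_i=s\bar s\big(X_{\tau_i}(U_i)-\eta/n\big),\qquad Z=\sum_iZ_i,\qquad f(z)=f_s(z)=e^{z/s}\wedge e^{-z/\bar s}.$$

Then $f(z)\le e^{-|z|}$ and $\int f=1$. With $d_i=\rho+\log\Phi_{\tau_i}(s)\ge0$ and $d=\sum_id_i$, (2.1) becomes

$$\gamma=\pi_0^s\pi_1^{\bar s}\,e^{-n\rho+d}\,Ef(Z).\tag{3.1}$$

Let $(Z_i')$ be an independent copy of $(Z_i)$, with sum $Z'$, and put $y_i=|Z_i-Z_i'|$. By Jensen's inequality,

$$E\cosh y_i=Ee^{s\bar sX_{\tau_i}}\,Ee^{-s\bar sX_{\tau_i}}\le\big(Ee^{\bar sX_{\tau_i}}\big)^s\big(Ee^{-sX_{\tau_i}}\big)^{\bar s}=\frac1{\Phi_{\tau_i}(s)} .$$

Consequently,

$$E[\cosh y_i-1]\le\theta .\tag{3.2}$$

Call $s$ *balanced* if $\Pr\{Z>0\}=1/2$. A balanced $s$ exists whenever $\gamma<(\pi_0\wedge\pi_1)/2$. For then the acceptance region $\{\sum_iX_{\tau_i}>\eta\}$ has probability below $1/2$ under $H_1$ and above $1/2$ under $H_0$. Its tilted probability moves continuously between these values as $s$ runs through $[0,1]$.

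If instead $\gamma_n^*\ge(\pi_0\wedge\pi_1)/2$, then $R_n\ge1/2$. We may thus assume in Section IV that the optimal system has a balanced tilt.

### B. An Upper Bound on Concentration

For $\lambda>0$, let $W_\lambda=\sum_iE(y_i\wedge\lambda)^2$, and let $\varphi$ be the characteristic function of $Z$. The next lemma is a form of the Kolmogorov–Rogozin inequality, proved by Esseen's method [11]. It holds for any independent summands.

**Lemma 1:** For all real $t_0$ and all $\lambda>0$,

$$\int\frac{|\varphi(t_0+t)|}{\pi(1+t^2)}\,dt\le\frac2{\sqrt{W_1}},\qquad Ee^{-|Z|/\lambda}\le\frac{2\lambda}{\sqrt{W_\lambda}} .$$

*Proof:* Assume $W_1>0$. Since $|\varphi(t)|^2=\prod_iE\cos ty_i$, we have $|\varphi(t)|\le\exp\{-\frac12\sum_iE(1-\cos ty_i)\}$. Jensen's inequality for the probability measure $\nu(dy)=W_1^{-1}(y\wedge1)^2\sum_i\Pr\{y_i\in dy\}$ gives

$$|\varphi(t)|\le\int\exp\Big\{-\frac{W_1(1-\cos ty)}{2(y\wedge1)^2}\Big\}\,\nu(dy).$$

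Let $T$ be standard Cauchy. Modulo $2\pi$, the density of $(t_0+T)y$ is a Poisson kernel bounded by $\coth(y/2)/(2\pi)$. Also $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$. Hence

$$E|\varphi(t_0+T)|\le\sup_{y>0}\frac{\sqrt\pi\,(y\wedge1)\coth(y/2)}{2\sqrt{W_1}}=\frac{\sqrt\pi\coth(1/2)}{2\sqrt{W_1}}<\frac2{\sqrt{W_1}} .$$

The second claim follows from $Ee^{-|Z|}=E\varphi(T)$ by rescaling. ∎

### C. A Lower Bound on Concentration

For $0<B\le\infty$, form $Z^B$ from $Z$ by replacing $Z_i$ with $Z_i'$ whenever $y_i\le B$. Let $O_B$ be the event that exactly one of $Z$ and $Z^B$ is positive, and put

$$V_B=\sum_{i:\,y_i\le B}(e^{y_i}-1)^2=\sum_{i:\,y_i\le B}2e^{y_i}(\cosh y_i-1).\tag{3.3}$$

We will use Khintchine's inequality in Szarek's form [12]: a linear combination $S$ of independent fair signs satisfies $E|S|\ge(ES^2/2)^{1/2}$. Its role resembles that in the lower bound on the first-level Fourier weight of threshold functions [13].

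**Lemma 2:** For every $v>0$,

$$\Pr\big(O_B\cap\{V_B\le v\}\big)\le\big(2+\sqrt{8v}\big)\,Ef(Z).$$

*Proof:* Let $G(z)=\int_{-\infty}^zf$. It equals $sf(z)$ for $z\le0$ and $1-\bar sf(z)$ for $z\ge0$. Thus

$$\mathbf 1_{O_B}\le|G(Z)-G(Z^B)|+f(Z)+f(Z^B).\tag{3.4}$$

We also claim that for $y\ge0$,

$$G(z+y)-G(z)\le(e^y-1)\,[f(z)\vee f(z+y)].\tag{3.5}$$

Write the maximum as $e^{-y_0}$. If $0\notin[z,z+y]$, then $f$ is monotone on this interval, and the left side is at most $ye^{-y_0}$. Otherwise the interval contains $\{f>e^{-y_0}\}$, which has length $y_0$ and carries $f$-integral $1-e^{-y_0}$. The left side is then at most $e^{-y_0}(e^{y_0}-1+y-y_0)\le e^{-y_0}(e^y-1)$. This proves (3.5).

Now condition on all the unordered pairs $\{Z_i,Z_i'\}$, and on those $Z_i$ with $y_i>B$. This fixes $V_B$ and gives

$$Z=c+S,\qquad Z^B=c-S,\qquad S=\tfrac12\sum_{i:\,y_i\le B}\varepsilon_iy_i ,$$

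with $c$ constant and the $\varepsilon_i$ independent fair signs. The following expectations are conditional.

The function $\Gamma(x)=G(c+x)-G(c-x)$ is odd and increasing. Increasing functions of $|S|$ are positively correlated, so

$$E|S|\;E\Gamma(|S|)\le E[S\,\Gamma(S)]=2E[S\,G(Z)]=\sum_{i:\,y_i\le B}y_i\,E[\varepsilon_iG(Z)].$$

Averaging first over $\varepsilon_i$ and using (3.5), we get $E[\varepsilon_iG(Z)]\le(e^{y_i}-1)Ef(Z)$. By the Cauchy–Schwarz inequality, the last sum is at most $2(ES^2)^{1/2}\sqrt{V_B}\,Ef(Z)$. Khintchine's inequality now gives

$$E|G(Z)-G(Z^B)|=E\Gamma(|S|)\le\sqrt{8V_B}\,Ef(Z),$$

which also holds when $S\equiv0$. Insert this in (3.4), use $Ef(Z^B)=Ef(Z)$, and integrate over $\{V_B\le v\}$. ∎

**Corollary 1:** If $s$ is balanced, then

$$Ef(Z)\ge\frac1{8+\sqrt{512\,EV_\infty}}\tag{3.6}$$

and

$$Ef(Z)\ge\frac1{20+91n\theta}.\tag{3.7}$$

*Proof:* Here $Z^\infty=Z'$ and $\Pr(O_\infty)=1/2$. So $Ef(Z)\ge1/(8+\sqrt{128v})$ whenever $\Pr\{V_\infty>v\}\le1/4$. The choice $v=4EV_\infty$ gives (3.6).

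For (3.7), let $T=\sum_i(\cosh y_i-1)$. Then $e^{y_i}\le2(1+T)$, so $V_\infty\le4T(1+T)\le(1+2T)^2$. By (3.2) and Markov's inequality, we may take $v=(1+8n\theta)^2$. ∎

### D. Nearly Optimal Quantizers

To apply Lemma 1, we need to know that a good quantizer has a well-spread tilted log-likelihood ratio. The following estimate is proved in Appendix A.

**Lemma 3:** Let the model have width $\Delta=4D$. Then $\rho\le D+1/12$. Moreover, for any system and any $s\in(0,1)$, each sensor with $d_i\le\kappa/24$ satisfies

$$E(y_i\wedge\lambda)^2\ge\lambda^2\theta e^{-D}/90\qquad(0<\lambda\le1\vee D).$$

## IV. BAYES TESTING: MAIN RESULT

**Theorem 1:** Let $m\ge2$, and let the model have width $\Delta$. Then for every $n\ge1$,

$$R_n\ge c\,\frac{\pi_0\wedge\pi_1}{\pi_0\vee\pi_1}\,e^{-\Delta/4},$$

where $c=10^{-9}$. If the model has range $\Delta$, one may take $c=1/616$.

*Proof:* By (2.1), the error of any system lies between $2(\pi_0\wedge\pi_1)$ and $2(\pi_0\vee\pi_1)$ times its error under equal priors. We therefore take $\pi_0=\pi_1=1/2$. Put $D=\Delta/4$ and $N=n\theta e^{-D}$.

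*Step 1. Identical Quantizers:* Use at every sensor a pair $(\tau,s)$ minimizing $\Phi$. Lemma 3 gives $W_1\ge N/90$. By (3.1) and Lemma 1,

$$\gamma_n^\circ\le\tfrac12e^{-n\rho}\big(1\wedge19/\sqrt N\big).$$

From now on all notation refers to an optimal system with a balanced tilt. By (3.1),

$$R_n\ge e^d\,\big(1\vee\sqrt N/19\big)\,Ef(Z).\tag{4.1}$$

*Step 2. Finite Range:* If the model has range $\Delta$, then $y_i\le s\bar s\Delta\le D$. By (3.2) and (3.3), $EV_\infty\le2e^{2D}N$. So (3.6) gives $Ef(Z)\ge1/(8+32e^D\sqrt N)$, and (4.1) gives

$$R_n\ge1/(8+608e^D)\ge e^{-D}/616 .$$

In the general case, we increase $b$ if necessary so that $D\ge1$. This costs at most a factor $e$, so it suffices to prove $R_n\ge10^{-8}e^{-D}$ when $D\ge1$.

*Step 3. Two Simple Cases:* If $\sqrt N\le400$, then (3.7) and (4.1) yield

$$R_n\ge\frac1{20+19\cdot91\,e^D\sqrt N}\ge10^{-6}e^{-D}.$$

If $d\ge n\kappa/48$, we use $\theta=\kappa e^\rho$ and $\rho\le D+1/12$ to obtain

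$$R_n\ge\frac{1+n\kappa/48}{20+91n\kappa e^\rho}\ge\frac{e^{-\rho}}{48\cdot91}\ge10^{-4}e^{-D}.$$

*Step 4. Removing the Large Increments:* Suppose now that $\sqrt N>400$ and $d<n\kappa/48$. At least half the sensors have $d_i\le\kappa/24$, so Lemma 3 gives $W_D\ge D^2N/180$. Set

$$\lambda=D\sqrt N/400\ge D,\qquad B=D+22 .$$

Since $W_\lambda\ge W_D$, Lemma 1 gives

$$\Pr\{|Z'|\le\lambda\}\le2e\sqrt{180}/400<1/5 .$$

The difference $Z'-Z^B=\sum_i(Z_i'-Z_i)\mathbf 1\{y_i>B\}$ is a sum of independent symmetric variables. The function $y^2/(\cosh y-1)$ is decreasing, $B\le23D$, and $\cosh B-1\ge e^B/3$. Chebyshev's inequality and (3.2) therefore give

$$\Pr\{|Z'-Z^B|>\lambda\}\le\frac{n\theta B^2}{\lambda^2(\cosh B-1)}\le3\cdot23^2\cdot400^2e^{-22}<\frac1{10}.$$

Because $Z$ is independent of $Z'$ and the tilt is balanced, $O_\infty\cap\{|Z'|>\lambda\}$ has probability at least $2/5$. On this event, $|Z'-Z^B|\le\lambda$ implies $O_B$. Thus $\Pr(O_B)\ge3/10$.

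*Step 5. Conclusion:* By (3.2) and (3.3), $EV_B\le2e^{22}e^{2D}N$. Take $v=20e^{22}e^{2D}N$, so that $\Pr\{V_B>v\}\le1/10$. Lemma 2 gives

$$Ef(Z)\ge\frac{1/5}{2+\sqrt{160}\,e^{11}e^D\sqrt N}\ge\frac1{4\cdot10^6\,e^D\sqrt N}.$$

By (4.1), $R_n\ge10^{-8}e^{-D}$. ∎

By Section II-C, Theorem 1 contains [1, Theorem 5], with one constant for all $n$ and $m$. Theorem 3 will show that, for each $m$, the factor $e^{-\Delta/4}$ cannot be replaced by anything of larger order.

For models of finite range we can also dispense with the prior factor. The priors may then vary arbitrarily with $n$.

**Theorem 2:** If the model has range $\Delta$, then $R_n\ge e^{-5\Delta/4}/54$ for all $n$, all $m$ and all priors.

*Proof:* Take an optimal system with balanced tilt $s$, and put $D=\Delta/4$. The variance of $X_{\tau_i}$ under tilt $t$ is $\sigma_i^2(t)=(\log\Phi_{\tau_i})''(t)$. Any two tilted distributions of $\tau_i$ have ratio at most $e^\Delta$, and a variance is a minimal mean square deviation. Hence $\sigma_i^2(t)$ is within a factor $e^\Delta$ of $\sigma_i^2(s)$. Also,

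$$-\log\Phi_{\tau_i}(s)=\int_0^1(s\wedge t)\big(1-(s\vee t)\big)\,\sigma_i^2(t)\,dt .$$

If $j$ minimizes $\Phi_{\tau_j}(s)$, it follows that $Ey_i^2\le e^{2\Delta}Ey_j^2$ for every $i$.

Put $W=nE(y_j\wedge1)^2$. For $0\le y\le D$ we have $e^y-1\le ye^D/(1\vee D)$ and $y\le(1\vee D)(y\wedge1)$. Therefore $EV_\infty\le e^{2D+2\Delta}W$. Compare the optimal system with $n$ copies of $\tau_j$, using (3.1) at the same $s$. Lemma 1 and (3.6) give

$$R_n\ge\frac{1\vee(\sqrt W/2)}{8+23e^{5\Delta/4}\sqrt W}\ge\frac1{8+46e^{5\Delta/4}}\ge\frac{e^{-5\Delta/4}}{54}.\qquad∎$$

## V. THE BEST ASYMPTOTIC CONSTANT

The *span* $h_\tau$ of a nonconstant $X_\tau$ is the largest $h>0$ such that its values lie in one coset of $h\mathbb Z$. It is zero if there is no such $h$. Let $h^*$ be the supremum of $h_\tau$ over the Chernoff-optimal quantizers.

**Theorem 3:** Fix $m\ge2$, the priors, and $\Delta>0$.

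i) Every model satisfies $\liminf_nR_n\ge\operatorname{sech}(h^*/4)$.

ii) Over all models of range $\Delta$,

$$\inf_{P,Q}\ \liminf_{n\to\infty}R_n=\operatorname{sech}\frac{\Delta}{4(m-1)} .$$

iii) Over all models of width $\Delta$, the same infimum is at most $\operatorname{sech}(\Delta/4)\le2e^{-\Delta/4}$.

For the example in [1, Appendix B], $h^*=2\log2$. Part i) gives the lower bound $2\sqrt2/3\approx0.943$, against the upper bound $23/24\approx0.958$ found there.

We need two lemmas. For $s\in(0,1)$ and $h>0$, define

$$H=s\bar sh,\qquad\mathcal L=(2\pi/H)\mathbb Z,\qquad F(z)=H\sum_{j\in\mathbb Z}f_s(z+jH).$$

For $h=0$, put $\mathcal L=\{0\}$ and $F\equiv1$. The first lemma is a triangular-array version of the local estimate behind [10]. It is proved in Appendix A.

**Lemma 4:** For each $n$, let $Z$ be a sum of $n$ independent finite-valued variables, and let $s_n\to s\in(0,1)$. Suppose that

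a) $Ey_i^3$ is bounded uniformly in $i$ and $n$;

b) $n^{-1}\operatorname{Var}Z\to\sigma^2>0$ and $EZ=o(\sqrt n)$;

c) $\sqrt n\,\varphi\to0$ uniformly on compact sets disjoint from $\mathcal L$.

Then there are random variables $Z^*$, with values in the support of $Z$, such that

$$\sigma\sqrt{2\pi n}\;Ef_{s_n}(Z)=EF(Z^*)+o(1).$$

**Lemma 5:** For $h>0$ and all $s$ and $z$,

$$\frac{h/4}{\sinh(h/4)}\le F(z)\le\frac h4\coth\frac h4 .$$

When $s=1/2$, these bounds are attained at $z=H/2$ and $z=0$, respectively.

*Proof:* Put $z_1=sh/2$ and $z_2=\bar sh/2$. Summing two geometric series gives, for $|x|\le H/2$,

$$F(H/2+x)=\bar s\,\frac{z_1}{\sinh z_1}\,e^{-x/\bar s}+s\,\frac{z_2}{\sinh z_2}\,e^{x/s}.$$

This is convex in $x$, so the maximum of the periodic function $F$ is $F(0)$. Together with the weighted arithmetic–geometric mean inequality, this gives

$$\Big(\frac{z_1}{\sinh z_1}\Big)^{\bar s}\Big(\frac{z_2}{\sinh z_2}\Big)^s\le F\le F(0)=\bar sz_1\coth z_1+sz_2\coth z_2 .$$

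The functions

$$\log\frac{\sinh z}z=\sum_{j\ge1}\log\Big(1+\frac{z^2}{j^2\pi^2}\Big),\qquad z\coth z=1+\sum_{j\ge1}\frac{2z^2}{z^2+j^2\pi^2}$$

are increasing and concave in $z^2$. Since $\bar sz_1^2+sz_2^2=s\bar sh^2/4\le(h/4)^2$, Jensen's inequality gives both bounds. The equality cases follow by substitution. ∎

*Proof of Theorem 3:*

*Step 1. Limit of the Optimal Systems:* Pass to a subsequence on which $R_n$ tends to its lower limit. Since $\gamma_n^*\le e^{-n\rho}$, optimal systems have balanced tilts $s_n$ for large $n$. By (3.1) and (3.7), they also have $d=O(\log n)$.

Along a further subsequence, $s_n\to s$, and the empirical distribution of $\tau_1,\dots,\tau_n$ converges weakly to a probability measure $\Lambda$ on $\mathcal K$. From $d/n\to0$ we get $\Phi_\tau(s)=e^{-\rho}$ throughout the support of $\Lambda$. Hence $0<s<1$. For each $\tau$ in this support, $s\bar sX_\tau$ has tilted mean zero and tilted variance $\sigma_\tau^2>0$.

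The tilted moments and characteristic function of $X_\tau$ depend continuously on $(\tau,s)\in\mathcal K\times(0,1)$. Letters of vanishing mass do not affect this, because

$$p^sq^{\bar s}\le(p\vee q)\,e^{-(s\wedge\bar s)|\log(p/q)|}.$$

Thus $n^{-1}\operatorname{Var}Z\to\sigma^2=\int\sigma_\tau^2\,d\Lambda$. Fix $\tau$ in the support with $\sigma_\tau\ge\sigma$, and define $\mathcal L$ and $F$ from $s$ and $h_\tau$.

*Step 2. Comparison:* We verify the hypotheses of Lemma 4. Condition a) follows from (3.2). Lyapunov's central limit theorem and $\Pr\{Z>0\}=1/2$ then give $EZ=o(\sqrt n)$.

On a compact set disjoint from $\mathcal L$, the characteristic function of $s\bar sX_\tau$ has modulus bounded away from one. The same holds uniformly for nearby quantizers and tilts. These account for a positive fraction of the sensors, which proves c).

Lemma 4 also applies to $n$ copies of $\tau$ under tilt $s$. By (3.1) and Lemma 5,

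$$\liminf R_n\ge\frac{\sigma_\tau}\sigma\cdot\frac{\min F}{\max F}\ge\operatorname{sech}(h_\tau/4).$$

This proves i).

*Step 3. Finite Range:* If $X$ a.s. takes at most $m$ values, quantization loses nothing and $R_n=1$. Otherwise $\rho_{m-1}<\rho_m$ by [1, Lemma 3], where $\rho_1=0$. A Chernoff-optimal $X_\tau$ must then take $m$ distinct values, since otherwise we could merge two letters without changing $\Phi_\tau$. These values lie in $[-a,b]$, so $h^*\le\Delta/(m-1)$. This gives the lower bound in ii).

The upper bounds in ii) and iii) are proved in Appendix B. ∎

## VI. ONE-BIT MESSAGES

Theorem 3 shows that no positive bound on $R_n$ holds for all models and all $n$. For $m=2$, we can determine exactly how the worst case depends on $n$.

**Theorem 4:** For $m=2$, every $n\ge1$, and any fixed priors,

$$\inf_{P,Q}R_n=\binom n{\lfloor n/2\rfloor}^{-1}.$$

*Proof:* With everything else fixed, the error is affine in one sensor's output pair. Replacing the sensors in turn by best responses, we may assume that $U_i=\mathbf 1\{X>t_i\}$, where $-\infty\le t_1\le\dots\le t_n\le\infty$. Then $\alpha_i=Q\{X>t_i\}$ is nonincreasing, and $\beta_i=P\{X\le t_i\}$ is nondecreasing. The maximum a posteriori rule can be taken to accept $H_0$ on an increasing subset of $\{0,1\}^n$.

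A constant rule has error at least $\pi_0\wedge\pi_1\ge\gamma_n^\circ$. For any other rule, there is a $k$ such that $1^k0^{n-k}$ is accepted and $1^{k-1}0^{n-k+1}$ is rejected. Monotonicity gives

$$\gamma\ge\pi_1\alpha_1\cdots\alpha_k+\pi_0\beta_k\cdots\beta_n\ge\pi_1\alpha_k^k+\pi_0\beta_k^{n-k+1}.$$

Now give every sensor the threshold $t_k$, and accept when at least $k$ messages equal one. The union bound yields

$$\gamma_n^\circ\le\pi_1\binom nk\alpha_k^k+\pi_0\binom n{k-1}\beta_k^{n-k+1}\le\binom n{\lfloor n/2\rfloor}\gamma .$$

Appendix B gives models approaching equality. ∎

## VII. CONCLUDING REMARKS

For fixed priors and every $m$, the worst loss from identical quantizers over models of width $\Delta$ is a factor of order exactly $e^{\Delta/4}$. This answers the question raised in [1].

The absolute constants in Theorems 1 and 2 have not been optimized, and we do not know whether the exponent $5/4$ in Theorem 2 can be lowered to $1/4$. Our lower bounds remain valid when the common quantizer is randomized, but their sharpness is established only for deterministic quantizers.

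## APPENDIX A

### Proof of Lemma 3

Let $\tau=(p,q)$ satisfy $\Phi_\tau(s)\le e^{-\rho+\kappa/24}$, and drop the sensor index. Put $\delta=\kappa/25$, $\epsilon=\kappa/12$, and $r=\rho-\epsilon>0$. Put also $\kappa'=1-e^{-r}$, so that $\kappa'\ge\kappa-\epsilon=11\kappa/12$.

*Step 1. Clipping:* Define $\tilde p=p\wedge e^bq$ and $\tilde q=q\wedge e^ap$. By (2.2), each has total mass at least $1-\delta$. The variable $\tilde X=\log(\tilde p/\tilde q)$ is $X_\tau$ clipped to $[-a,b]$. Let $\tilde\Phi(t)=\sum\tilde p^{\,t}\tilde q^{\,1-t}$ for $0\le t\le1$.

At a letter with $p>\tilde p$, concavity gives

$$(p^t-\tilde p^{\,t})q^{1-t}\le t(p-\tilde p)e^{-(1-t)b}.$$

Since $\tilde\Phi(t)\ge(1-\delta)e^{-(1-t)b}$, these letters contribute at most $t\delta\tilde\Phi(t)/(1-\delta)$ to $\Phi_\tau(t)-\tilde\Phi(t)$. Likewise, the letters with $q>\tilde q$ contribute at most $(1-t)\delta\tilde\Phi(t)/(1-\delta)$. Hence

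$$(1-\delta)\Phi_\tau\le\tilde\Phi\le\Phi_\tau .\tag{A.1}$$

Let $\tilde E$ denote expectation under $\tilde p^{\,s}\tilde q^{\,\bar s}/\tilde\Phi(s)$. As $1-\delta\ge e^{-\kappa/24}$, (A.1) yields

$$\tilde Ee^{\bar s\tilde X}\ge e^r,\qquad\tilde Ee^{-s\tilde X}\ge e^r,\qquad\tilde Ee^{t\tilde X}\ge e^{-\epsilon}\quad(-s\le t\le\bar s).\tag{A.2}$$

*Step 2. Choice of Side:* Interchanging $P$ and $Q$ swaps $s$ with $\bar s$ and $a$ with $b$. We use this to arrange that $s\ge1/4$ and $\bar sb\le D$. Start with $s\ge1/2$. If $\bar sb>D$, then $\bar s>1/4$, and $4s\bar s\le1$ gives $sa<sD(4-1/\bar s)\le D$. One interchange then suffices.

The variable $\xi=\bar s\tilde X$ is at most $D$ and lies in an interval of length $3D$. By (A.2),

$$\tilde Ee^\xi\ge e^r,\qquad\tilde Ee^{-t\xi}\ge e^{-\epsilon}\quad(0\le t\le1/3).$$

In particular $r\le D$. Applied to a pair minimizing $\Phi$, this proves the first claim of the lemma.

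*Step 3. Variance:* Let

$$\chi(z)=\frac{e^z-1-z}{z^2}=\int_0^1(1-x)e^{xz}\,dx .$$

Since $\chi$ is increasing, a centered variable $\zeta\le z$ satisfies $Ee^\zeta\le1+\chi(z)E\zeta^2$, which is Bennett's estimate [14]. Since $(e^z-1-z)e^{-z}$ increases for $z>0$,

$$x^2\chi(xD)\le e^{-(1-x)D}\chi(D)\qquad(0<x\le1).\tag{A.3}$$

Let $\mu$ and $w$ be the mean and variance of $\xi$. We claim that $w\chi(D)\ge\theta/10$.

Suppose first that $\mu\le r/2$. The integral formula shows that $e^\mu\chi(D-\mu)$ increases with $\mu$. It is therefore at most $e^{D/2}\chi(D/2)\le4\chi(D)$. Bennett's estimate gives $e^r\le e^{r/2}+4w\chi(D)$, and so

$$w\chi(D)\ge e^r\kappa'/8\ge\tfrac{11}{96}e^{-1/12}\theta\ge\theta/10 .$$

Suppose next that $\mu>r/2$, and take $t=\kappa'/(3r)\le1/3$. Bennett's estimate gives

$$e^{-\epsilon}\le e^{-\kappa'/6}\big(1+wt^2\chi(3tD)\big).$$

Thus $wt^2\chi(3tD)\ge\kappa'/6-\epsilon\ge5\kappa/72$. By (A.3) and $D\ge r$, we have $9t^2\chi(3tD)\le e^{\kappa'-r}\chi(D)$. Hence

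$$w\chi(D)\ge\tfrac58e^{-13/12}\theta\ge\theta/10 .$$

*Step 4. Conclusion:* Let $\tilde y=s|\xi-\xi'|$, where $\xi'$ is an independent copy. Then $\tilde y\le D$, and

$$\tilde E\tilde y^2=2s^2w\ge\frac{\theta}{80\chi(D)} .$$

If $\lambda\le D$, use $\tilde y\wedge\lambda\ge\lambda\tilde y/D$ and $D^2\chi(D)\le e^D$. If $D<\lambda\le1$, use $\tilde y\wedge\lambda=\tilde y$ and $\chi(D)\le e^D$. In both cases $\tilde E(\tilde y\wedge\lambda)^2\ge\lambda^2\theta e^{-D}/80$.

Clipping gives $y\ge\tilde y$ for each pair of letters. By (A.1), the original tilted distribution is at least $1-\delta$ times the clipped one. The lemma follows because $(1-\delta)^2/80\ge1/90$. ∎

### Proof of Lemma 4

For $M\ge1$ we have $y^2\le M^2(y\wedge1)^2+y^3/M$. Taking $M$ large, we see from a) and b) that $\liminf W_1/n>0$. By Lemma 1, $\sqrt n\int_I|\varphi|$ is then bounded uniformly over unit intervals $I$ and large $n$. Consequently,

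$$\sqrt n\int|\psi\varphi|\to0\tag{A.4}$$

for every continuous $\psi$ that vanishes on $\mathcal L$ and is $O(1/(1+t^2))$. Indeed, the uniform bound controls the distant tails and small neighborhoods of the remaining points of $\mathcal L$, and c) controls what is left.

Write $\hat g(t)=\int g(z)e^{-itz}dz$. For the functions $g$ below, $Eg(Z)=(2\pi)^{-1}\int\hat g\varphi$. We have

$$\hat f_s(t)=\frac1{(1-ist)(1+i\bar st)} .$$

Thus $(1+t^2)|\hat f_{s_n}-\hat f_s|\to0$ uniformly, and we may replace $f_{s_n}$ by $f=f_s$.

Let $k\ge0$ be the Fejér density with $\hat k(t)=(1-|t|/t_1)^+$. Choose $t_1$ small, and less than half the spacing of $\mathcal L$. The function $F$ has the absolutely convergent Fourier series $\sum_{\ell\in\mathcal L}\hat f(\ell)e^{i\ell z}$. Hence the transform of $Fk$ is $\sum_\ell\hat f(\ell)\hat k(t-\ell)$, which agrees with $\hat f$ on $\mathcal L$. By (A.4),

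$$Ef(Z)=E[F(Z)k(Z)]+o(n^{-1/2}).$$

From $\cos x\le1-x^2/2+|x|^3/6$, we get $|\varphi(t)|^2\le e^{-n\sigma^2t^2/2}$ for $|t|\le t_1$ and large $n$. Lyapunov's theorem and dominated convergence now give $\sigma\sqrt{2\pi n}\,Ek(Z)\to1$. Let $Z^*$ have the law of $Z$ reweighted by $k(Z)/Ek(Z)$. Since $F$ is bounded, the lemma follows. ∎

## APPENDIX B

### Extremal Models for Theorem 3

In [1, Appendix B], one exceptional sensor exploits the parity of $n$. We extend that idea, using many slightly altered sensors to shift the lattice of log-likelihood ratios by half its span at negligible cost.

*Step 1. The Model:* Let $p,q$ be positive distributions on $\{1,\dots,m\}$ with log-likelihood ratios $x_u=x_1+(u-1)h$, where $h>0$ and $x_1/h$ is irrational. Let $s$ minimize their function $\Phi$, and define $H$ and $F$ from $s$ and $h$. Split a new letter $0$ off letter $1$:

$$P(0)=\epsilon,\quad Q(0)=\beta\epsilon,\quad P(1)=p(1)-\epsilon,\quad Q(1)=q(1)-\beta\epsilon .$$

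The other letters keep their masses. Let $g_u$ be the quantizer that separates $1,\dots,m$ and puts $0$ with $u$. Then $g_1$ has output $(p,q)$. With $J(x)=se^{-\bar sx}+\beta\bar se^{sx}$,

$$\Phi_{g_u}(s)=\Phi(s)+\epsilon\,[J(x_u)-J(x_1)]+O(\epsilon^2).$$

The same expansion holds for $\min_t\Phi_{g_u}(t)$, because $\Phi'(s)=0<\Phi''(s)$.

The quantity $j=J(x_2)-J(x_1)$ is affine and increasing in $\beta$, and vanishes at some $\beta_0>0$. Fix $\beta$ slightly above $\beta_0$. Convexity gives $J(x_u)>J(x_1)$ for all $u\ge2$. The minimizer of $J$ is $-\log\beta=X(0)$, and it lies in $(x_1,x_2)$ when $\beta$ is near $\beta_0$.

A quantizer that merges two of the letters $1,\dots,m$ has a strictly smaller Chernoff exponent at $\epsilon=0$, and hence for small $\epsilon$. So $g_1$ is the only Chernoff-optimal quantizer, up to relabeling. By Chernoff's theorem [9], the error of $n$ copies of $g$ has exponent $-\log\min_t\Phi_g(t)$. There are finitely many quantizers, so $g_1$ attains $\gamma_n^\circ$ for all large $n$.

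*Step 2. Shifting the Lattice:* Under the $s$-tilt of $g_2$, the displacement $X_{g_2}(U)-x_U$ is $O(\epsilon)$. Its mean is $-\epsilon\omega+O(\epsilon^2)$, where

$$\omega=\frac{e^{-\bar sx_1}-e^{-\bar sx_2}+\beta(e^{sx_2}-e^{sx_1})}{\Phi(s)}>0 .$$

Use $g_2$ at $k=\lfloor h/(2\epsilon\omega)\rfloor$ sensors and $g_1$ at the rest. The sum $T$ of the $k$ displacements has variance $O(\epsilon)$, so it tends to $-h/2$ in probability as $\epsilon\to0$.

Keep $\epsilon$ fixed. By irrationality, we can let $n\to\infty$ along a sequence with $nx_1-\eta\to0$ modulo $h$. Modulo $H$, the variable $Z$ equals $s\bar s(nx_1-\eta)$ in the identical system and $s\bar s(nx_1-\eta+T)$ in the mixed one. Apply Lemma 4 to both, conditioning in the latter on the $k$ exceptional messages. By (3.1),

$$\liminf_nR_n\le\Big(\frac{\Phi_{g_2}(s)}{\Phi(s)}\Big)^k\,\frac{EF(s\bar sT)}{F(0)}\ \xrightarrow[\epsilon\to0]{}\ \exp\Big\{\frac{jh}{2\omega\Phi(s)}\Big\}\frac{F(H/2)}{F(0)} .$$

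As $\beta\downarrow\beta_0$, the exponential factor tends to one. As $s\to1/2$, the remaining factor tends to $\operatorname{sech}(h/4)$ by Lemma 5.

*Step 3. Choice of $(p,q)$:* Given $h$, the vector $q$ determines $p$, since $x_1=-\log\sum_uq(u)e^{(u-1)h}$. An arbitrarily small change of $q$ makes $x_1/h$ irrational, and $s$ depends continuously on $q$.

For ii), take $h$ just below $\Delta/(m-1)$. Start from $x_u=(u-\frac{m+1}2)h$ and $q(u)\propto e^{-x_u/2}$. Then $p(u)=q(m+1-u)$, so $s=1/2$. All sufficiently close models of Step 1 have range $\Delta$.

For iii), take $h$ just below $\Delta$. Start from the same symmetric pair on two letters, and give the letters $3,\dots,m$ very small masses. The letters $0,1,2$ then have $|X|<\Delta/2$. The remaining mass tends to zero while $\kappa$ stays bounded away from zero, so the model has width $\Delta$.

Letting $h$ increase to its bound completes both proofs. ∎

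### Extremal Models for Theorem 4

The case $n=1$ is trivial. For $n\ge2$, put $k=\lfloor n/2\rfloor$ and $l=n-k+1$. Fix $0<\epsilon<1$, and for small $x>0$ define $z$ by $z^l=x^k/\sqrt\epsilon$. On the letters $1,2,3$, let

$$P=\big(\epsilon z,\ (1-\epsilon)z,\ 1-z\big),\qquad Q=\big(1-x,\ (1-\epsilon)x,\ \epsilon x\big).$$

The indicator $g$ of $\{2,3\}$ has $(\alpha,\beta)=(x,\epsilon z)$. The indicator $g'$ of $\{3\}$ has $(\alpha,\beta)=(\epsilon x,z)$.

Use $k$ copies of $g$ and $n-k$ copies of $g'$, and accept when at least $k$ messages equal one. Only one set of $k$ sensors avoids $g'$, and every set of $l$ sensors contains a copy of $g$. The union bound gives

$$\gamma_n^*\le\pi_1(1+2^n\epsilon)x^k+\pi_02^n\epsilon z^l\le(\pi_1+2^n\sqrt\epsilon)\,x^k .$$

Now consider identical quantizers as $x\to0$. A quantizer that merges letters $1$ and $3$ has error tending to $\pi_0\wedge\pi_1$. With $g$ or $g'$, the optimal rule accepts when at least $j$ messages equal one, for some $j$.

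If $j<k$, the error is at least $\pi_1(\epsilon x)^{k-1}$. If $j>k$, it is at least $\pi_0(\epsilon z)^{l-1}$. Both are of larger order than $x^k$. If $j=k$, the error is at least $\pi_0x^k/\sqrt\epsilon$ for $g'$, and at least $\pi_1\binom nkx^k(1-x)^{n-k}$ for $g$. Therefore

$$\limsup_{x\to0}R_n\le\frac{\pi_1+2^n\sqrt\epsilon}{\big(\pi_1\binom nk\big)\wedge(\pi_0/\sqrt\epsilon)} .$$

The right side tends to $1/\binom nk$ as $\epsilon\to0$. ∎
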